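# Continuous Value Tables for Safe yet Effective Control Are Model-Sized in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that ranks safety above a linear temporal logic (LTL) task, and the task above a discounted reward, can be learned with three Q-tables, provided the pruning thresholds lie below certain gaps of the unknown environment. We determine the cost of dropping this condition for tables that depend continuously on the environment. These include the solutions of continuous Bellman equations and the limits of all learners that converge uniformly or tolerate vanishing drift. The policy may be read from the table in any way.

Consider Markov decision processes with $n\ge6$ states, $k\ge3$ actions and a known transition graph. In the worst case, a continuous table that is exactly optimal for safety and LTL needs $(n-4)(n-5)(k-2)$ entries, while the whole model has at most $n(n-1)k$. If an error $\epsilon$ is allowed in each objective, $2nk$ entries suffice for any two objectives. All three need $\Theta(nk\min\{n,\epsilon^{-1/2}\})$ entries on layered processes, for $n\ge16$, $\epsilon\le2^{-10}$ and discount factors of at least $1-1/\log_2n$. On general processes, our upper bound is larger by the effective horizon.

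## I. Introduction

Model-free reinforcement learning (RL) stores about $nk$ values in place of about $n^2k$ transition probabilities. This saving has even been taken as the definition of model-free learning [5]. For one discounted objective, the small table is also well behaved. It varies continuously with the environment, and it can be estimated at a rate that does not depend on how close competing actions are.

Bozkurt, Wang and Pajic [1] obtained the same saving for three ranked objectives: safety, an LTL task, and a discounted Quality of Control (QoC) reward. Following the lexicographic approach of [2], they keep one table per objective and use thresholds to decide which actions are tied. Their convergence theorem requires the thresholds to be small enough for the particular environment, and the lower two tables jump when an action crosses a threshold. The methods of [3], [4] also have environment-dependent parameters. For an arbitrary threshold, [3, Proposition 1] bounds the error in the first two objectives only.

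It is known that lexicographic preferences cannot in general be expressed by one scalar reward [6], [7], and that general LTL objectives admit no environment-independent sample bounds [8], [9]. These results leave open whether a few well-behaved tables could determine the right controller. Other separations between model-free and model-based RL concern sample efficiency with restricted classes of value functions [10], [11]. Closest in spirit are [12], [13], which recover a model from the policies or values of an agent that pursues many goals. Our controller has a single fixed specification.

In this work, we show that no small continuous table exists in the worst case. The following bounds are for a known transition graph. The one-objective and two-objective upper bounds hold for every graph.

| Objectives | Accuracy | Worst-case size of a continuous table |
|---|---|---|
| Any one | exact | at most $nk$ |
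| Any two | $\epsilon$ in each | at most $2nk$ |
| Safety, then LTL | exact | between $(n-4)(n-5)(k-2)$ and $n(n-1)k$ |
| All three, layered graphs | $\epsilon$ in each | $\Theta(nk\min\{n,\epsilon^{-1/2}\})$ |

The third row assumes $n\ge6$ and $k\ge3$. The fourth assumes $n\ge16$, $k\ge2$, $\epsilon\le2^{-10}$ and a discount factor $\gamma\ge1-1/\log_2n$. As $n$ and $k$ grow, the exact guarantee of [1] thus requires a $1-o(1)$ fraction of the model. For approximate guarantees, it is the third priority that forces a large table.

In both lower bounds, arbitrarily small differences in safety select one of many control problems, and a continuous table must hold the answers to all of them. Bounding dimension through antipodal points is a method from nonlinear approximation [14]. The square root comes from the approximation of convex curves by polygons [15], [16].

The results do not exclude small tables with discontinuous limits, such as those obtained by shrinking the thresholds over time. They show that such tables can neither converge uniformly nor tolerate drift.

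## II. Preliminaries and Problem Statement

### A. Markov Decision Processes

As in [1], we work with the product of the environment and the specification automata. Automaton jumps are merged with the action that follows them. The product is a Markov decision process (MDP)
$$(S,s_0,A,P,R,\gamma,B_\psi,B_\varphi)$$
with $n$ states, at most $k$ actions per state, rewards $R:S\to[0,1]$, and $\gamma\in(0,1)$. No transition leads from outside $B_\psi$ into $B_\psi$.

For a policy $\pi$, let $p_\psi(\pi)$ be the probability of staying in $B_\psi$ forever, and let $p_\varphi(\pi)$ be the probability of visiting $B_\varphi$ infinitely often. The normalized QoC return is
$$g(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_t).$$

Policies may be randomized and have finite memory. The *safest* policies attain $v_\psi=\max p_\psi$. Among them, the policies in $\Pi_{\psi,\varphi}$ attain the largest value $v_\varphi$ of $p_\varphi$. Finally, $v_R$ is the supremum of $g$ over $\Pi_{\psi,\varphi}$. A policy is **$\epsilon$-optimal** if
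$$p_\psi\ge v_\psi-\epsilon,\qquad p_\varphi\ge v_\varphi-\epsilon,\qquad g\ge v_R-\epsilon .$$
The definitions for a subset of the objectives, taken in the same order, are analogous.

Our lower bounds use $\psi=\square\neg d$ and $\varphi=\square\lozenge b$, where $d$ and $b$ label absorbing states $s_d$ and $s_b$. The environment then has the above form without any automaton.

**Definition 1.** A *frame* fixes every component of an MDP except $P$, and also fixes which transitions have positive probability. We write $\mathcal P$ for the set of transition functions with exactly that support. A frame is *layered* if each non-absorbing state can be occupied at no more than one time step.

Everything below may be tailored to the frame, which only strengthens the lower bounds.

### B. Value Tables

We rescale bounded table entries to $[0,1]$.

**Definition 2.** A *continuous table* of size $m$ consists of:

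- a map assigning to each $(P,\theta)\in\mathcal P\times[0,1]^m$ a nonempty convex set $\mathcal U(P,\theta)\subseteq[0,1]^m$, with closed graph;
- an arbitrary *decoder*, which maps each $\theta\in[0,1]^m$ to a policy without access to $P$.

A *solution* for $P$ is a point with $\theta\in\mathcal U(P,\theta)$. The table is *exact* if, for every $P$, every solution decodes to a policy in $\Pi_{\psi,\varphi}$. It is *$\epsilon$-optimal* if every solution decodes to an $\epsilon$-optimal policy.

Solutions exist by Kakutani's theorem. A single-valued $\mathcal U$ gives a continuous Bellman equation, with no contraction or uniqueness assumed. The case $\mathcal U(P,\theta)=\{F(P)\}$ gives a continuous statistic $F$ of the environment. The next lemma relates the definition to learning.

**Lemma 1.**

(a) *Fixed update rules.* Consider a rule $\theta\leftarrow(1-\alpha)\theta+\alpha U(\theta,\xi)$. Here $U$ is any measurable map into $[0,1]^m$, and $\xi$ records private coins and a bounded number of sampled transitions, which may be chosen adaptively. Put $\bar U(P,\theta)=\mathbb E_PU(\theta,\xi)$. Then
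$$\mathcal U(P,\theta)=\bigcap_{\eta>0}\overline{\operatorname{conv}}\,\{\bar U(P,\theta'):|\theta'-\theta|<\eta\}\tag{1}$$
satisfies the conditions of Definition 2.

(b) *Arbitrary learners.* Let a learner output $\theta_t\in[0,1]^m$ after $t$ samples, and let $F:\mathcal P\to[0,1]^m$. Each of the following conditions implies that $F$ is continuous.

- *Uniform convergence:* $\mathbb E_P|\theta_t-F(P)|\to0$ uniformly on compact subsets of $\mathcal P$.
- *Drift tolerance:* $\mathbb E|\theta_t-F(P)|\to0$ whenever sample $t$ is drawn from $P_t$, for a deterministic sequence $P_t\to P$ in $\mathcal P$.

*Proof.* (a) The sets in (1) are nested, nonempty, compact and convex. Coupling the samples gives $|\bar U(P,\theta)-\bar U(P',\theta)|\le C|P-P'|$, with $C$ independent of $\theta$. Suppose that $z_i\in\mathcal U(P_i,\theta_i)$ and $(P_i,\theta_i,z_i)\to(P,\theta,z)$. For fixed $\eta$ and large $i$, the point $z_i$ is within $C|P_i-P|$ of the set indexed by $\eta$ in (1). Hence $z\in\mathcal U(P,\theta)$.

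(b) The mean $\mathbb E_P\theta_t$ is a polynomial in $P$. Under uniform convergence, $F$ is therefore a locally uniform limit of continuous functions.

Under drift tolerance, take $P^i\to P$. Choose $0=t_0<t_1<\cdots$ inductively, drawing from $P^i$ during $(t_{i-1},t_i]$, so that $\mathbb E|\theta_{t_i}-F(P^i)|<1/i$. This is possible because drawing from $P^i$ forever would give convergence to $F(P^i)$. The resulting sequence of environments tends to $P$. Thus $\mathbb E|\theta_{t_i}-F(P)|\to0$, and so $F(P^i)\to F(P)$. ∎

We call the solutions of (1) the *equilibria* of the rule. They are the rest points of the differential inclusion used to analyze such recursions [17]. Hard thresholds are allowed in $U$. In particular, (a) covers the updates of [1] when the parameters are frozen and the updated state–action pair is drawn from a fixed distribution.

With a simulator, discounted Q-learning and the empirical transition model satisfy both conditions in (b). These conditions concern the table only. No rate is demanded of the decoded policy.

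### C. Problem Formulation

**Problem 1.** Find the smallest size of an exact or $\epsilon$-optimal continuous table, in the worst case over frames with $n$ states and at most $k$ actions per state.

Storing $P$ takes at most $n(n-1)k$ entries and always suffices. The discontinuity of the lexicographic order does not by itself give a large lower bound.

**Example 1.** Suppose that every action at $s_0$ leads directly to absorbing states. The value $v_\varphi$ can jump when two actions tie in safety, and no finite sample certifies such a tie. Nevertheless, the three values of each action form a continuous table of size $3k$, from which an optimal action can be read.

## III. Table Size for Lexicographic Safety, LTL and QoC Objectives

We first reduce lower bounds to the construction of a sphere of environments in which opposite points need different policies. We then construct two such spheres and prove the upper bounds.

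### A. Opposite Environments with a Common Solution

Let $\Sigma_N=\{x\in\mathbb R^N:\|x\|_\infty=1\}$. The following lemma is a fixed-point form of the Borsuk–Ulam theorem; see [18] for general results on correspondences. We adapt the usual homotopy proof [19].

**Lemma 2.** Let $x\mapsto P_x$ be a continuous map from $\Sigma_N$ to $\mathcal P$. For every continuous table of size $m<N$, there is an $x$ such that $P_x$ and $P_{-x}$ have a common solution.

*Proof.* By restriction and radial rescaling, we may let $x$ range over the Euclidean sphere $\mathbb S^m$.

Cellina's theorem [20] states that a closed-graph map from a compact metric space to nonempty convex subsets of a cube has continuous single-valued approximations, with graphs in any prescribed neighborhood of its graph. By compactness, common solutions for these approximations accumulate at a common solution for $\mathcal U$. After extending and smoothing, it therefore suffices to treat a smooth map $u:\mathbb S^m\times\mathbb R^m\to[0,1]^m$.

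Let $\bar x$ denote the first $m$ coordinates of $x$. For $t\in[0,1]$, define
$$G_t(x,\theta,\theta')=\big(\theta-tu(x,\theta),\ \ \theta'-tu(-x,\theta'),\ \ t(\theta-\theta')+(1-t)\bar x\big).$$
This map intertwines the free involution $(x,\theta,\theta')\mapsto(-x,\theta',\theta)$ with the linear involution $(a,b,c)\mapsto(b,a,-c)$. It thus defines a section of a vector bundle of rank $3m$ over the $3m$-dimensional quotient of $\mathbb S^m\times\mathbb R^{2m}$.

For every $t$, all zeros have $\theta,\theta'\in[0,1]^m$, so they stay in one compact set. The mod 2 intersection number with the zero section is therefore independent of $t$. The zeros of $G_0$ are $(\pm e_{m+1},0,0)$, which form one transverse zero in the quotient. Hence $G_1$ has a zero. At that zero, $\theta=\theta'=u(x,\theta)=u(-x,\theta)$. ∎

Consequently, if no policy is correct for both $P_x$ and $P_{-x}$, for any $x\in\Sigma_N$, then every correct continuous table has size at least $N$.

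### B. Exact Safety and LTL Objectives

The first environment consists of rooms, each with an exit. Safety determines which exit the controller must head for. The best way to reach exit $j$ then depends on the probabilities of entering room $j$.

**Theorem 1.** For all $n\ge6$ and $k\ge3$, there is a frame on which every exact continuous table has size at least
$$(n-4)(n-5)(k-2).$$
This holds even if the rewards are zero and correctness is required only when all positive transition probabilities are at least $1/(8n^2)$.

*Proof.* **Construction.** Put $\ell=n-4$. The states are $s_0$, rooms $1,\dots,\ell$, and absorbing states $s_b,s_d,s_o$. From $s_0$ the process enters a uniformly random room. Each room has an *exit* action and *moves* $0,\dots,k-2$. Set
$$\kappa=\frac1{4\ell^2},\qquad\rho=\frac1{4\ell},\qquad c_j=\frac{\ell+j}{8\ell}.$$

Let $N=\ell(\ell-1)(k-2)$. Index the coordinates of $x\in\Sigma_N$ as $x(s,a,j)$, for distinct rooms $s,j$ and $1\le a\le k-2$. Put $x(s,0,j)=0$ and
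$$y_j=1-\max_{s\ne j,\,a}|x(s,a,j)|\in[0,1].$$
Define $P_x$ as follows.

- Exiting from room $j$ leads to $s_b$ with probability (w.p.) $c_j$, to $s_d$ w.p. $\frac12+\rho y_j$, and otherwise to $s_o$.
- Move $a$ in room $s$ leads to each of $s_d,s_o$ w.p. $\kappa/2$. It leads to room $j\ne s$ w.p. $(1-\kappa)(1+\rho x(s,a,j))/\ell$, and otherwise stays in $s$.

An exit leads to $s_o$ w.p. at least $1/8$, and a move stays w.p. at least $3(1-\kappa)/(4\ell)$. All listed probabilities are thus at least $\kappa/2$. They are continuous in $x$, and the support is fixed.

**Safety.** Every policy is absorbed almost surely, and
$$p_\psi=\tfrac12-\rho\sum_jy_j\Pr(\text{exit from }j).$$
The safest policies are those that exit only from rooms with $y_j=0$. Such a room exists because $\|x\|_\infty=1$. Let $j^*$ be the largest one and put $c=c_{j^*}$. The index $j^*$ is the same for $x$ and $-x$.

**The LTL objective.** Delete the exits with $y_j>0$. Write $c-h(s)$ for the largest probability of reaching $s_b$ from room $s$. Then $h\ge0$ and $h(j^*)=0$.

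Repeating move $0$ fails to reach $j^*$ w.p. at most $\kappa/(\kappa+(1-\kappa)/\ell)\le\ell\kappa$. Hence $h\le c\ell\kappa\le1/(16\ell)$. Every remaining exit other than $j^*$ loses at least $1/(8\ell)$, so it is strictly suboptimal. In a room $s\ne j^*$, the optimal actions are therefore the moves attaining the minimum in
$$h(s)=\kappa c+\frac{1-\kappa}{\ell}\Big(\sum_jh(j)+\rho\min_aZ(s,a)\Big),\tag{2}$$
where
$$Z(s,a)=\sum_{j\ne s}x(s,a,j)\,\big(h(j)-h(s)\big).$$

Let $H=\max h$, which is positive because $h(s)\ge\kappa c$ for $s\ne j^*$. We have $Z(s,0)=0$ and $|Z(s,a)|\le\ell H$. By (2), the values $h(s)$ for $s\ne j^*$ differ by at most $\rho H$, so they all lie in $[(1-\rho)H,H]$. It follows that
$$|Z(s,a)+H\,x(s,a,j^*)|\le(\ell-1)\rho H<H/4 .$$
Every optimal move $a$ in a room $s\ne j^*$ thus satisfies
$$x(s,a,j^*)>\max_{a'}x(s,a',j^*)-\tfrac12 .\tag{3}$$
Applying this to $-x$, every optimal move under $P_{-x}$ satisfies
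$$x(s,a,j^*)<\min_{a'}x(s,a',j^*)+\tfrac12 .\tag{4}$$

**No common policy.** Since $y_{j^*}=0$, some room $s\ne j^*$ has a move with $|x(s,a,j^*)|=1$. Since also $x(s,0,j^*)=0$, the maximum in (3) exceeds the minimum in (4) by at least $1$. No move in $s$ satisfies both inequalities.

The history $s_0s$ has probability $1/\ell$ in both environments, and a policy in $\Pi_{\psi,\varphi}$ must take an optimal action after it almost surely. No policy does so in both. Lemma 2 completes the proof. ∎

### C. Three Approximate Objectives

The preceding construction uses small differences in LTL probability, which an approximate controller can ignore. With three objectives, however, small differences in safety change the LTL value that the controller must meet. This value selects a point on the trade-off curve between LTL and QoC. We hide independent decisions at about $\epsilon^{-1/2}$ points of that curve.

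**Theorem 2.** Let $n\ge16$, $k\ge2$, $0<\epsilon\le2^{-10}$ and $\gamma\ge1-1/\log_2n$. There is a layered frame on which every $\epsilon$-optimal continuous table has size at least
$$2^{-9}\,n(k-1)\min\{n,\epsilon^{-1/2}\}.$$

*Proof.* **Construction.** Choose $D$ with $n/8<2^D\le n/4$, and put
$$L=\Big\lfloor\min\Big\{\frac n{16},\frac1{32\sqrt\epsilon}\Big\}\Big\rfloor\ge1 .$$
The controller first descends a deterministic binary tree of depth $D$, rooted at $s_0$. Each leaf has actions $0,\dots,k-1$, which lead to *stations* $1,\dots,4L$. The stations lead to absorbing states $s_b,s_d,s_o,s_r$. This uses at most $3n/4+3\le n$ states, and we pad with unreachable ones.

The reward is $1$ at $s_r$ and $0$ elsewhere. Thus $g=\Gamma\Pr(\text{reach }s_r)$, where $\Gamma=\gamma^{D+2}$. Since $D+2\le\log_2n$, we have $\Gamma>1/4$.

Let $N=2^D(k-1)L$. Index $x\in\Sigma_N$ as $x(s,a,i)$, for leaves $s$, $1\le a<k$ and $1\le i\le L$. Put $x(s,0,i)=0$. With $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,-1,-1,1)$, define
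$$P_x\big(s,a,4(i-1)+e\big)=\frac1{4L}+\frac{\sigma_e\,x(s,a,i)}{8L},\qquad e=1,\dots,4 .$$
Further, let
$$z_i=1-\max_{s,a}|x(s,a,i)|,\qquad y_j=\min\{z_i:4i-2\ge j\},$$
where the minimum of the empty set is $1$. Station $j$ has two actions.

- *Work* leads to $s_b$ w.p. $\frac12$, to $s_d$ w.p. $\frac14+\frac{y_j}8$, and otherwise to $s_o$.
- *Idle* leads to $s_r$ w.p. $\frac j{8L}$, to $s_d$ w.p. $\frac14$, and otherwise to $s_o$.

Again the support is fixed and $P_x$ is continuous in $x$.

**Lexicographic values.** Let $i^*$ be the largest index with $z_{i^*}=0$, and put $J=4i^*-2$. Both are the same for $x$ and $-x$. We have $y_j=0$ exactly when $j\le J$, so the safest policies are those that work only at these stations.

Since $\sigma_1+\sigma_2=\sigma_3+\sigma_4=0$, every leaf action reaches a station $j\le J$ w.p. $J/(4L)$. Hence $v_\varphi=J/(8L)$. The policies in $\Pi_{\psi,\varphi}$ choose any leaf action, work at stations $j\le J$, and idle at the others.

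Write $X(s,a)=x(s,a,i^*)/(64L^2)$. The identities $\sum_e\sigma_e=\sum_ee\sigma_e=0$ show that the perturbation of a complete block of four stations does not affect the following sum:
$$\sum_{j>J}P_x(s,a,j)\frac j{8L}=C+X(s,a),\qquad C=\sum_{j>J}\frac j{32L^2}.$$
The term $X(s,a)$ comes from stations $4i^*-1$ and $4i^*$. Therefore
$$v_R(P_x)/\Gamma=C+\max X,\qquad v_R(P_{-x})/\Gamma=C-\min X .\tag{5}$$
Since $z_{i^*}=0$ and $X(s,0)=0$, we have $\max X-\min X\ge1/(64L^2)$.

**No common policy.** Let $\lambda=J/(4L)\le1$ and consider $\Lambda=\lambda p_\varphi+g/\Gamma$. At station $j$, working contributes $J/(8L)$ to $\Lambda$, and idling contributes $j/(8L)$. It is therefore best to work exactly at the stations $j\le J$. Every policy, whether safe or not, satisfies
$$\Lambda_{\pm x}(\pi)\le\lambda v_\varphi+C\pm\mathbb E_\pi X(s,a).$$
The distribution of the leaf and its action is the same in both environments. Adding the two bounds gives
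$$\Lambda_x(\pi)+\Lambda_{-x}(\pi)\le2(\lambda v_\varphi+C).\tag{6}$$

If $\pi$ were $\epsilon$-optimal in both, (5) would give
$$\Lambda_x(\pi)+\Lambda_{-x}(\pi)\ge2(\lambda v_\varphi+C)+\frac1{64L^2}-2\epsilon\Big(\lambda+\frac1\Gamma\Big).$$
Here $1/(64L^2)\ge16\epsilon$, while the subtracted term is less than $10\epsilon$. This contradicts (6).

By Lemma 2, the table has size at least $N$. The stated bound follows from $2^D>n/8$ and $L\ge\min\{n,\epsilon^{-1/2}\}/64$. ∎

### D. Upper Bounds

All tables in this subsection are continuous statistics $F(P)$. They establish the sharpness of the lower bounds; we make no claim about the cost of computing them.

For weights $w=(w_1,w_2)\ge0$, let $V_w$ and $Q_w$ be the optimal state and action values for $w_1p_\psi+w_2p_\varphi$. Let $\pi_w$ choose uniformly among the maximizers of $Q_w(s,\cdot)$. The next lemma extends the mixing argument of [1] to weighted objectives.

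**Lemma 3.** The policy $\pi_w$ is optimal from every state, and $V_w,Q_w$ are continuous on $\mathcal P$.

*Proof.* Almost every path ends in a maximal end component [21]. Such a component lies entirely inside or outside $B_\psi$, and playing all its actions uniformly earns the largest payoff available in it. The problem thus reduces to maximal reachability, so an optimal policy exists.

Under $\pi_w$, the sequence $V_w(s_t)$ is a bounded martingale, and $V_w$ is constant on each recurrent class $E$. An optimal policy started in $E$ almost surely uses only maximizing actions, so it stays in $E$. It cannot earn more there than $\pi_w$, which visits all of $E$ infinitely often. From any state $s$, the policy $\pi_w$ therefore earns at least $\mathbb E\lim_tV_w(s_t)=V_w(s)$.

Hence $V_w$ is a maximum over the finitely many memoryless policies that are uniform on subsets of actions. For each of these, the frame determines the recurrent classes, and the probabilities of reaching them solve a nonsingular linear system. This gives continuity. ∎

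Write $V_\psi=V_{(1,0)}$. For $\delta>0$, put $\pi_\delta=\pi_{(1,\delta)}$ and
$$W_\delta=\big(V_{(1,\delta)}-V_\psi\big)/\delta\in[0,1].$$

**Lemma 4.** From every state $s$, the policy $\pi_\delta$ has $p_\psi\ge V_\psi(s)-\delta$ and $p_\varphi\ge W_\delta(s)$. Every safest policy from $s$ has $p_\varphi\le W_\delta(s)$. Moreover, $v_\varphi$ is upper semicontinuous on $\mathcal P$.

*Proof.* Every policy satisfies $p_\psi\le V_\psi$ and $p_\psi+\delta p_\varphi\le V_\psi+\delta W_\delta$. The second inequality is an equality for $\pi_\delta$. These facts give the three bounds.

For fixed $P$, a single policy equals $\pi_\delta$ for arbitrarily small values of $\delta$. That policy is safest, so $v_\varphi=\inf_\delta W_\delta(s_0)$. An infimum of continuous functions is upper semicontinuous. ∎

**Theorem 3.** Fix any frame and $0<\epsilon<1$. Let $T=\lceil\ln(2/\epsilon)/(1-\gamma)\rceil$.

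(a) Each single objective has a continuous table of size at most $nk$ that decodes to an optimal policy.

(b) Any two of the objectives have an $\epsilon$-optimal continuous table of size at most $2nk$.

(c) The three objectives have an $\epsilon$-optimal continuous table of size $O(nk\min\{n,T\epsilon^{-1/2}\})$. On layered frames, the factor $T$ can be omitted.

*Proof.* (a) Use Lemma 3 for safety or LTL, and the usual Q-table for QoC.

(b) For safety and LTL, store $Q_{(1,\epsilon)}$ and apply Lemma 4.

If the second objective is QoC, store the table $Q$ of the first objective, and put $\Delta(s,a)=V(s)-Q(s,a)\ge0$. Also store the optimal discounted Q-table for the reward
$$(1-\gamma)R(s)-\frac{\Delta(s,a)}{\epsilon\gamma^T}.$$
This table is continuous in $P$.

Policies optimal for the first objective pay no penalty. The greedy policy for the second table therefore has a penalized value of at least the lexicographic QoC value $v\ge0$. It follows that this policy has $g\ge v$ and $\mathbb E\sum_{t<T}\Delta(s_t,a_t)\le\epsilon$.

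Follow it for $T$ steps, and then play optimally for the first objective. The loss in that objective is $\mathbb E\sum_{t<T}\Delta(s_t,a_t)\le\epsilon$. The loss in QoC is at most $\gamma^T\le\epsilon$.

(c) Put $\delta=\epsilon/2$, so that $\gamma^T\le\delta$. We store a short list of policies approximating the trade-off curve, together with enough information to select a point on it.

**The trade-off set.** Let $\mathcal O(P)$ be the set of occupancy measures $\mu(t,s,a)=\Pr(s_t=s,a_t=a)$, for $0\le t\le T$, that satisfy
$$\mathbb E_\mu V_\psi(s_T)\ge v_\psi-\delta.\tag{7}$$
This set is convex and compact, and has a closed graph in $P$. Each of its points is realized by the Markov policy proportional to $\mu(t,s,\cdot)$.

Mixing with the occupancy measure of a safest policy shows that the points where (7) is strict are dense. Their Markov policies remain feasible, with nearby occupancy measures, under small changes of $P$. Hence $\mathcal O(P)$ varies continuously with $P$.

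Define
$$f(\mu)=\Big(\mathbb E_\mu W_\delta(s_T),\ \ (1-\gamma)\,\mathbb E_\mu\sum_{t<T}\gamma^tR(s_t)\Big),\qquad K=f(\mathcal O(P))\subseteq[0,1]^2 .$$
By Lemma 4, following $\mu$ for $T$ steps and then $\pi_\delta$ gives
$$p_\psi\ge v_\psi-2\delta,\qquad(p_\varphi,g)\ge f(\mu).\tag{8}$$

Conversely, a policy in $\Pi_{\psi,\varphi}$ almost surely continues with a safest policy from $s_T$. Its occupancy measure thus satisfies (7) and has $f\ge(v_\varphi,g-\delta)$. By compactness, $K$ contains a point dominating $(v_\varphi,v_R-\delta)$.

**A short list.** We use the projection construction of [15], [16]. On the circle of radius $2$ about $(\frac12,\frac12)$, place $M=\lceil7/\sqrt\epsilon\rceil$ equally spaced points $z_i$. Every point of the circle is within $\sqrt\epsilon$ of one of them. Let $q_i$ be the point of $K$ nearest to $z_i$.

For a unit vector $e$, let $y$ maximize $\langle e,\cdot\rangle$ over $K$. The ray from $y$ in direction $e$ meets the circle at $z=y+te$, with $t\ge1$. Choose $i$ with $|z-z_i|\le\sqrt\epsilon$. Since $\langle z_i-q_i,y-q_i\rangle\le0$,
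$$t\langle e,y-q_i\rangle\le\sqrt\epsilon\,|y-q_i|-|y-q_i|^2\le\delta/2 .$$
As $e$ was arbitrary, every point of $K$ is within $\delta/2$ of $\operatorname{conv}\{q_i\}$.

To select policies continuously, let $\mu_i(P)$ be the unique minimizer over $\mathcal O(P)$ of
$$|f(\mu)-z_i|^2+\frac{\delta^2}{4(T+1)}|\mu|^2 .$$
It is continuous in $P$ by Berge's maximum theorem. Since $|\mu|^2\le T+1$, the projection inequality gives
$$|f(\mu_i)-q_i|^2\le|f(\mu_i)-z_i|^2-|q_i-z_i|^2\le\delta^2/4 .$$
Some convex combination of the $f(\mu_i)$ therefore dominates $(v_\varphi-\delta,v_R-2\delta)$.

**The table and decoder.** Store $Q_{(1,\delta)}$, all $\mu_i$ and all $f(\mu_i)$. For each integer $1\le j\le1/\delta$, also store the distance, capped at $1$, from $P$ to the set
$$\{P'\in\mathcal P:v_\varphi(P')\ge j\delta\}.$$
These sets are closed in $\mathcal P$ by Lemma 4. The vanishing distances therefore reveal $\hat v=\delta\lfloor v_\varphi/\delta\rfloor$.

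Among convex combinations $\mu$ of the $\mu_i$, the decoder maximizes the second coordinate of $f(\mu)$, subject to the first being at least $\hat v-\delta$. It follows $\mu$ for $T$ steps and then $\pi_\delta$. By (8), this finite-memory policy is $\epsilon$-optimal.

The table has at most $nk+M((T+1)nk+2)+2/\epsilon$ entries. This is $O(nkT\epsilon^{-1/2})$ when $\epsilon^{-1/2}\le n$. Storing $P$ whenever that is smaller gives the claim. On a layered frame, only the coordinates of $\mu_i$ at non-absorbing states are needed, and the frame allows at most $nk$ of these to be nonzero. ∎

### E. Consequences for Model-Free Learning

**Corollary 1.** Take the frame and correctness criterion of Theorem 1 or Theorem 2, and let $m$ be below the corresponding bound.

(a) Every update rule on $m$ entries of the form in Lemma 1(a), with any decoder, has an incorrectly decoded equilibrium in some environment.

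(b) Suppose a learner's table converges to a limit $F(P)\in[0,1]^m$ that decodes correctly for every $P$. Then the learner neither converges uniformly nor tolerates drift.

(c) Take any collection of finite-state reward monitors, with arbitrary rewards and discount factors below one, and with at most $m/(nk)$ states in total. No function of the optimal Q-tables of their products with the MDP gives a correct policy for every $P$.

*Proof.* Parts (a) and (b) follow from Lemma 1. In (c), the tables have at most $m$ entries in total and are continuous in $P$. ∎

Part (a) asserts that a bad equilibrium exists. It does not assert that the iterates approach it.

These bounds are consistent with the convergence theorem of [1], whose thresholds depend on the environment. Suppose every nonzero action gap at the first two levels is promised to exceed a fixed positive number. By Lemma 3, applied to each level in turn, the pruned action sets are then locally constant on the promised environments. The three exact Q-tables are continuous there, and $3nk$ entries suffice.

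## IV. Case Study

The smallest instance of Theorem 1 shows where the usual tables lose continuity. It has two rooms and three actions per room. Write $x_j$ for the coordinate governing entry into room $j$, and take $(x_1,x_2)=(1,1-\eta)$ with $0\le\eta\le1$. The two exits satisfy the task w.p. $3/16$ and $1/4$, and the second carries an extra risk of $\eta/8$.

At $\eta=0$, the controller heads for room 2, where the LTL value is $1/4$. For every $\eta>0$, it must head for room 1, and the LTL value of room 2 is at most $3/16$. The coordinate that determines its best move also changes from $x_2$ to $x_1$.

A threshold $\tau<1/8$ on the exact safety values moves this jump to $\eta=8\tau$. For $0<\eta\le8\tau$, the riskier exit survives pruning and is preferred by the LTL table. The resulting policy is not safest.

With more rooms, any room can become the destination in this way. For $n=1000$ and $k=20$, three Q-tables have $60{,}000$ entries. An exact continuous table needs at least $17{,}838{,}360$, and the full model needs at most $19{,}980{,}000$.

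## V. Conclusion

We have bounded the size of continuous value tables for ranked safety, LTL and QoC objectives when no action gap is known. Exact optimality for the first two objectives requires, in the worst case, asymptotically as many entries as the model as $n$ and $k$ grow. Allowing an error $\epsilon$ restores small tables for two objectives. For three, the size is $\Theta(nk\min\{n,\epsilon^{-1/2}\})$ on layered frames in the parameter range of Theorem 2. It remains open whether general frames need the horizon factor in our upper bound.
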